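# How Much of the Deterministic Gap Does Revenue Allocation Close in Network Pricing Problems?

Claude

*Autonomous unpublished manuscript*

(Research Paper)

## Abstract

Splitting the revenue of each itinerary among the flight legs and solving one dynamic program per leg gives an upper bound on the optimal expected revenue. We ask what share of the gap between the deterministic bound and the optimum this method closes. We work with stationary Poisson arrivals, continuous prices and independent demands. For exponential demand on a tree network, such as a hub and spoke or a line network, we construct a time-independent allocation that closes at least $1/(L\kappa)$ of the gap. Here $L$ is the largest number of legs in an itinerary and $\kappa$ is the ratio of the largest to the smallest price sensitivity. The guarantee holds for all capacities, demand volumes and network sizes, and extends to other demand functions under a curvature condition. No separable bound can guarantee more than $1/(1+(L-1)\kappa)$. Thus, with a single hub and a common sensitivity, the best guaranteed share is exactly one half. Our allocation comes from an Erlang fixed point, whereas the usual allocations from an optimal dual solution can all close an arbitrarily small share. Finally, for bounded $\kappa$, a fixed network admits a positive guaranteed share if and only if its incidence matrix is totally unimodular.

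---

The optimal expected revenue of a network pricing problem is rarely computable, so pricing policies are judged against upper bounds. When a policy falls short of a bound, one needs to know whether the policy or the bound is at fault. The standard bound comes from the deterministic program of Gallego and van Ryzin (1997). We call its distance from the optimal expected revenue the deterministic gap.

Erdelyi and Topaloglu (2011) tighten this bound in two ways. Decomposition by revenue allocation (DRA) uses an optimal dual solution to split the revenue of each price level among the legs, and adds up the values of the resulting single leg dynamic programs. Decomposition by leg relaxation (DLR) keeps one leg and charges dual prices for the others. Both bounds are provably at least as tight as the deterministic one, but the size of the improvement is only observed numerically. The observations are quite stable. In their hub and spoke tests with exponential demand (their Table 2), DRA covers roughly 29% to 46% of the distance from the deterministic bound to the best simulated revenue.

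In this paper, we ask whether a share of this kind can be guaranteed. It can, provided that the allocation is chosen differently. Write $z_D$ for the deterministic bound, $z^*$ for the optimal expected revenue and $\tilde z$ for the DRA bound under our allocation. On every hub and spoke network with exponential demand and a common price sensitivity, we show that

$$2\tilde z-z_D\;\le\;z^*\;\le\;\tilde z .$$

In words, reflecting the deterministic bound through the decomposition bound gives a lower bound on the optimum.

Earlier work on decomposition mainly compares bounds with each other. Zhang and Adelman (2009) and Topaloglu (2009) obtain leg-based bounds for capacity control, and Zhang and Lu (2013) do so for pricing. Kunnumkal and Talluri (2016) and Vossen and Zhang (2015) show that Lagrangian relaxation matches the best separable piecewise linear approximation for capacity control. Brown and Zhang (2023) compare such relaxations for general weakly coupled dynamic programs. To our knowledge, no earlier result guarantees a fixed share of the deterministic gap.

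A second stream estimates the gap itself. Jasin (2014) shows that it is at most logarithmic in the scale of the problem under regularity conditions, and Wang and Wang (2022) show that this order cannot be improved. Ao, Jiang and Simchi-Levi (2026) obtain the logarithmic order while allowing zero or nonunique dual prices. The constants in these results depend on the instance, so they do not yield a uniform share.

Our tools come from loss networks and counting. The convex program behind our allocation is a reweighted form of the one that Kelly (1986) uses for the Erlang fixed point. Our lower bound on $z^*$ follows the induction with which Gurvits (2008) proves the van der Waerden conjecture, and uses the Lorentzian polynomials of Brändén and Huh (2020) in the manner of Brändén, Leake and Pak (2023). Leake and Mohammadi Yekta (2026a, b) carry this method to integer flows and totally unimodular polytopes. These papers bound a single coefficient of a generating function. We need a bound for inequality constraints, in which the loss at each leg matches what its dynamic program gains, however slack the leg is. Related bounds of Bethe type for real stable polynomials are due to Anari and Oveis Gharan (2017), but the truncated exponential series that capacities produce are generally not real stable. Our one dimensional step is a Poisson relative of the Gaussian correlation inequalities of Szarek and Werner (1999) and Nakamura and Tsuji (2025).

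Our contributions are as follows. All are for the Poisson model of Section 1, and the positive results assume the curvature condition of Section 2. 1) We show that every dual optimal allocation can close an arbitrarily small share of the gap, even with a single hub. 2) We give an allocation that closes at least $1/(L\kappa)$ of the gap on tree networks. The same argument bounds the gap on these networks by a sum of logarithms of the capacities, with a sharp constant. 3) We show that no separable bound guarantees more than $1/(1+(L-1)\kappa)$. 4) We show that total unimodularity characterizes the networks with a positive guarantee.

Section 1 formulates the problem and Section 2 describes the deterministic program. Section 3 constructs the allocation. Section 4 treats tree networks, Section 5 treats general networks and Section 6 concludes.

## 1 Problem Formulation

We use the model of Erdelyi and Topaloglu (2011) in the limit of short time periods and a fine price grid. The legs are $\mathcal L$ and the itineraries are $\mathcal J$. The incidence matrix $A=(a_{ij})$ has entries in $\{0,1\}$ and no zero row or column. We write $A_i$ for its rows, $a_j$ for its columns, $\mathcal L^j$ for the legs of itinerary $j$, and $L=\max_j|\mathcal L^j|$. Leg $i$ has integer capacity $c_i\ge1$.

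Time is scaled so that the horizon is $[0,1]$. Choosing a price for itinerary $j$ amounts to choosing its Poisson sales rate $u_j\in[0,\bar u_j]$, which earns revenue at rate $R_j(u_j)$. We assume that $R_j$ is continuous and concave, is twice continuously differentiable on $(0,\bar u_j]$, and has $R_j(0)=0$ and $R_j'(\bar u_j)=0$. The last condition drops the prices below the one that maximizes the revenue rate, which are never useful.

With remaining capacities $x$, the feasible set $\mathcal U(x)$ requires $u_j=0$ unless $a_j\le x$. The value function satisfies $V(1,\cdot)=0$ and

$$-\partial_tV(t,x)=\max_{u\in\mathcal U(x)}\sum_{j}\Big\{R_j(u_j)-u_j\big[V(t,x)-V(t,x-a_j)\big]\Big\},\tag{1}$$

and $z^*=V(0,c)$. Our main example is exponential demand. The rate at price $p$ is $\rho_je^{-p/\kappa_j}$, where $\kappa_j$ is the price sensitivity. In this case $\bar u_j=\rho_j/e$ and $R_j(u)=\kappa_ju\,(1+\log(\bar u_j/u))$.

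We say that the network is a *tree network* if the legs can be identified with the arcs of an oriented tree so that every itinerary is a directed path. A hub and spoke network is a tree network with $L\le2$, as one sees by splitting each spoke into a departure node and an arrival node. Railway lines and multiple night hotel stays also give tree networks.

## 2 Deterministic Program

Replacing sales by their expected values gives the upper bound

$$z_D=\max\Big\{\sum_jR_j(y_j)\;:\;Ay\le c,\ 0\le y\le\bar u\Big\}.\tag{2}$$

Let $\hat y$ be an optimal solution, and let $\hat\pi\ge0$ be optimal dual prices for the capacities. We assume that $\hat y>0$, which is automatic for exponential demand. Then $R_j'(\hat y_j)=\hat\pi\cdot a_j$ and $\hat\pi\cdot(c-A\hat y)=0$. The cost of departing from the planned rate is

$$B_j(u)=R_j(\hat y_j)+(\hat\pi\cdot a_j)(u-\hat y_j)-R_j(u)\ge0 .$$

We compare it with $D(u\|y)=u\log(u/y)-u+y$, which satisfies $0\le D(u\|y)\le(u-y)^2/y$. Our curvature condition is that there are constants $\bar\kappa\ge\underline\kappa>0$ with

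$$-uR_j''(u)\le\bar\kappa\quad\text{and}\quad B_j(u)\ge\underline\kappa\,D(u\|\hat y_j)\qquad\forall\,j\in\mathcal J,\ u\in(0,\bar u_j].\tag{3}$$

We assume (3) throughout and set $\kappa=\bar\kappa/\underline\kappa$.

For exponential demand, $B_j(u)=\kappa_jD(u\|\hat y_j)$, so we take $\bar\kappa=\max_j\kappa_j$ and $\underline\kappa=\min_j\kappa_j$. For the linear demand $\rho_j(1-p/\kappa_j)$, we can take $\bar\kappa=\max_j\kappa_j$ and $\underline\kappa=\min_j\kappa_j\hat y_j/\rho_j$.

## 3 Decomposition by Revenue Allocation

An *allocation* is a family $r$ of bounded functions with $\sum_{i\in\mathcal L}r_{ij}(u)=R_j(u)$ for all $j$ and $u$. Given an allocation, leg $i$ solves

$$-\partial_tv_i(t,x_i)=\sup_u\sum_j\Big\{r_{ij}(u_j)-a_{ij}u_j\big[v_i(t,x_i)-v_i(t,x_i-1)\big]\Big\},\qquad v_i(1,\cdot)=0,$$

where $0\le u\le\bar u$ and the itineraries that use leg $i$ are closed when $x_i=0$. The DRA bound is $z(r)=\sum_iv_i(0,c_i)$.

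More generally, let $W(t,x)=\sum_iv_i(t,x_i)$ be any separable function that is absolutely continuous in $t$, has $W(1,\cdot)\ge0$, and satisfies (1) with "$\ge$" for almost every $t$. We call $W(0,c)$ a *separable bound*, and let $z_S$ be the infimum of these bounds. The class contains DRA, DLR, Lagrangian relaxations with time-dependent multipliers, and separable piecewise linear approximations. We have $z^*\le z_S\le z(r)$.

The allocations used by Erdelyi and Topaloglu (2011) are the *dual optimal* ones. These satisfy, for some $\pi\ge0$,

$$\pi\cdot c+\sum_{i}\sum_j\sup_u\{r_{ij}(u)-a_{ij}\pi_iu\}=z_D .$$

There are many such allocations, but our first result shows that choosing among them is not enough. All proofs are in the appendix.

**Proposition 1** *For every $\epsilon>0$, there is a hub and spoke instance with exponential demand, a common sensitivity and unique dual prices, in which $z_D-z\le\epsilon\,(z_D-z^*)$ whenever $z$ is the DLR bound or the DRA bound of a dual optimal allocation.*

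The trouble comes from legs that are barely slack in (2) and so have dual price zero. We therefore charge each leg for being nearly full. For $\mu\in[0,c]$, define

$$h_c(\mu)=\min\big\{\mathrm{KL}(\beta\,\|\,\mathrm{Poisson}(\mu)):\ \beta\text{ is a law on }\{0,\dots,c\}\text{ with mean }\mu\big\},$$

where KL is relative entropy. Let $e_c(w)=\sum_{k=0}^cw^k/k!$. For $0<\mu<c$, the minimizer is a Poisson$(w)$ law conditioned on $\{0,\dots,c\}$, with $w$ chosen to give mean $\mu$. Hence

$$h_c(\mu)=\mu+\mu\log\frac w\mu-\log e_c(w),\qquad h_c'(\mu)=\log\frac w\mu=-\log\big(1-\mathrm{Erl}(w,c)\big),\tag{4}$$

where $\mathrm{Erl}(w,c)=w^c/(c!\,e_c(w))$ is the Erlang loss probability. Thus $h_c$ is continuous, increasing and convex, with $h_c(0)=h_c'(0)=0$ and infinite slope at $c$. Its largest value is

$$H(c)=\log\frac{c!\,e^c}{c^c},\qquad\text{which satisfies}\qquad\tfrac12\log(2\pi c)\le H(c)\le1+\tfrac12\log c .$$

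For $\gamma,\theta>0$, consider the convex program

$$\Gamma(\gamma,\theta)=\min_{y\ge0,\ Ay\le c}\Big\{\gamma\sum_jD(y_j\|\hat y_j)+\hat\pi\cdot(c-Ay)+\theta\sum_ih_{c_i}(A_iy)\Big\}.\tag{5}$$

Its minimizer lies in the interior of the feasible set, because the objective has slope $-\infty$ when we move inward from the boundary.

Take $\gamma=\underline\kappa$ and $\theta=\underline\kappa/L$. Let $\tilde y$ be the minimizer and let $\eta_i=h'_{c_i}(A_i\tilde y)$. For each itinerary $j$, we give every leg of $\mathcal L^j$ except one the revenue

$$\phi_{ij}(u)=\theta\big[\eta_i(u-\tilde y_j)-D(u\|\tilde y_j)\big].\tag{6}$$

The remaining leg of $\mathcal L^j$ receives the rest of $R_j(u)$, and the legs outside $\mathcal L^j$ receive nothing. We write $\tilde z$ for the DRA bound of this allocation.

For exponential demand with a common sensitivity, the optimality condition of (5) reads $\tilde y_j=\bar u_j\prod_{i\in\mathcal L^j}(1-\mathrm{Erl}_i)^{1/L}$, where $\mathrm{Erl}_i$ is the loss probability in (4) for leg $i$. This is the Erlang fixed point with each acceptance probability raised to the power $1/L$. In this special case, the next result can also be derived from the generalized Hölder inequality of Finner (1992).

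**Proposition 2** *On every network, $z^*\le\tilde z\le z_D-\Gamma(\underline\kappa,\underline\kappa/L)$.*

## 4 Tree Networks

On a tree network, the same convex program with different weights bounds the optimum from below. For $w>0$, let

$$Z_c(w)=\sum_{n\in\mathbb Z_+^{\mathcal J}:\,An\le c}\ \prod_j\frac{w_j^{n_j}}{n_j!},\qquad F_w(y)=\sum_jy_j\Big(1+\log\frac{w_j}{y_j}\Big).$$

**Proposition 3** *On a tree network, for all $w>0$ and all $y>0$ with $Ay\le c$,*

$$\log Z_c(w)\ge F_w(y)-\sum_ih_{c_i}(A_iy).\tag{7}$$

*Consequently, $z^*\ge z_D-\Gamma(\bar\kappa,\bar\kappa)$.*

Propositions 2 and 3 place the deterministic gap between two values of program (5). Comparing these values gives our main result.

**Proposition 4** *On a tree network,*

$$z_D-\tilde z\;\ge\;\frac{z_D-z^*}{L\kappa}\qquad\text{and}\qquad z_D-z^*\;\le\;\bar\kappa\sum_iH(c_i).$$

*The second inequality needs neither $\hat y>0$ nor the second condition in (3).*

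For a single hub and $\kappa=1$, the first inequality gives $z^*\ge2\tilde z-z_D$. The second does not depend on the demand volume or the number of itineraries, and it allows any degeneracy in (2). It becomes an equality in the limit for disjoint legs with exponential demand, a common sensitivity and growing volume.

One might hope to close more of the gap with time-dependent allocations. In the worst case, this hope fails.

**Proposition 5** *For all $L\ge2$, $\kappa\ge1$ and $\epsilon>0$, there is a line network with $L$ legs and exponential demand with sensitivity ratio $\kappa$ such that*

$$z_D-z_S\le\Big(\frac1{1+(L-1)\kappa}+\epsilon\Big)(z_D-z^*).$$

*For $L=2$, it is also a hub and spoke network.*

The best share that separable bounds can guarantee on tree networks is therefore exactly $1/L$ when $\kappa=1$, and our allocation attains it. For larger $\kappa$, our guarantee is within a factor of two of the best possible.

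## 5 General Networks

We now fix the network and ask whether some positive share holds for all capacities and demands. Recall that $A$ is totally unimodular if every square submatrix has determinant $0$ or $\pm1$.

**Proposition 6** *(a) If $A$ is totally unimodular, then there is a constant $K$, depending only on $A$, such that $z_D-\tilde z\ge(z_D-z^*)/(K\kappa)$ for all capacities and all demands satisfying the assumptions of Sections 1 and 2.*

*(b) Otherwise, for every $\epsilon>0$, there are capacities and exponential demands with a common sensitivity such that $z_D-z_S\le\epsilon\,(z_D-z^*)$.*

Part (b) already applies to three legs with one itinerary for each pair of legs. The proof of part (a) gives $K=O(L\,|\mathcal J|\log(2|\mathcal J|)+L^2)$, whereas tree networks allow $K=L$.

## 6 Conclusions

With multipliers from an Erlang fixed point, revenue allocation closes a share of the deterministic gap that does not deteriorate with the size of a tree network, and this share is optimal among separable bounds for a common sensitivity. Our guarantees concern the bound. They do not evaluate the pricing policies derived from it, and they do not cover a fixed coarse price grid. We leave open whether the share $1/(L\kappa)$ holds on all totally unimodular networks, and whether $1/(1+(L-1)\kappa)$ is attainable on tree networks.

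## Appendix: Omitted Proofs

We begin with the known closed form for exponential demand, which goes back to Gallego and van Ryzin (1994) for one product.

**Lemma 1** *Suppose that the revenue rates are $\gamma u(1+\log(w_j/u))$ and that all rates $u\ge0$ are allowed. Then $V(t,x)=\gamma\log Z_x((1-t)w)$, and the optimal rate for itinerary $j$ never exceeds $w_j$. For a single leg, $Z_c(w)=e_c(\sum_jw_j)$.*

**Proof** The function $\gamma u(1+\log(w_j/u))-u\Delta$ is maximized at $u=w_je^{-\Delta/\gamma}$, with value $\gamma w_je^{-\Delta/\gamma}$. So $Y=e^{V/\gamma}$ solves $-\partial_tY(t,x)=\sum_{j:a_j\le x}w_jY(t,x-a_j)$ with $Y(1,\cdot)=1$. The function $Z_x((1-t)w)$ solves this system and is nondecreasing in $x$, so that $\Delta\ge0$. The last claim is the multinomial theorem. □

**Proof of Proposition 1** Take $m\ge2$ inbound legs of capacity $m$ and one outbound leg of capacity $m^2-1$. Each inbound leg carries one itinerary, which continues on the outbound leg. Let $\kappa_j=1$ and $\bar u_j=(m-1/m)e^P$ with $P>0$. Then $\hat y_j=m-1/m$ and $z_D=(m^2-1)(1+P)$. The unique dual prices are $P$ on the outbound leg and zero elsewhere.

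As a polynomial in the common value of $\bar u_j$, the sum $Z_c(\bar u)$ has leading term $m^2\bar u_j^{\,m^2-1}/m!^m$. By Lemma 1,

$$\lim_{P\to\infty}(z_D-z^*)=(m^2-1)\big(1-\log(m-\tfrac1m)\big)+m\log m!-2\log m\ \ge\ mH(m)-1-\log m .$$

Let $r$ be dual optimal, and let $\sigma_{ij}$ denote the suprema in the definition. We have $\sum_i\sigma_{ij}\ge\max_u\{R_j(u)-(\pi\cdot a_j)u\}$. By weak duality, these inequalities are equalities and $\pi=\hat\pi$. The nonnegative functions $\sigma_{ij}+a_{ij}\hat\pi_iu-r_{ij}(u)$ therefore add up over $i$ to $B_j(u)=D(u\|\hat y_j)$. It follows that

$$r_{ij}(u)\ge\sigma_{ij}+a_{ij}\hat\pi_iu-D(u\|\hat y_j).$$

In the problem of leg $i$, use the rate $\hat y_j$ when $a_{ij}=0$, and use the policy of Lemma 1 with $w_j=\hat y_je^{\hat\pi_i}\le\bar u_j$ for the other itineraries. With $\hat\mu=A\hat y$, this gives $v_i(0,c_i)\ge\sum_j\sigma_{ij}+\log e_{c_i}(\hat\mu_ie^{\hat\pi_i})-\hat\mu_i$. Hence

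$$z_D-z(r)\le\sum_i\big[\hat\pi_ic_i+\hat\mu_i-\log e_{c_i}(\hat\mu_ie^{\hat\pi_i})\big]\le m\log2+H(m^2-1).$$

Here an inbound leg contributes $-\log\mathbb P\{\mathrm{Poisson}(\hat\mu_i)\le m\}\le\log2$, and for the outbound leg we kept only the top term of $e_{c_i}$. The ratio of this estimate to $mH(m)-1-\log m$ tends to zero, so we take $m$ large and then $P$ large.

Finally, the DLR bound for leg $i$ is at least $z(r)$ for the dual optimal allocation that gives $a_{lj}\hat\pi_lu$ to each leg $l\ne i$. This is because leg $l$ earns at most $\hat\pi_lc_l$ under that allocation. □

**Proof of Proposition 2** The first inequality holds for every allocation. For the second, stationarity in (5) gives $\underline\kappa\log(\tilde y_j/\hat y_j)=\hat\pi\cdot a_j-\theta\sum_ia_{ij}\eta_i$. We combine this with (3) and the identity

$$D(u\|\hat y_j)=D(u\|\tilde y_j)+D(\tilde y_j\|\hat y_j)+(u-\tilde y_j)\log(\tilde y_j/\hat y_j).\tag{8}$$

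Let $C_j=R_j(\hat y_j)+(\hat\pi\cdot a_j)(\tilde y_j-\hat y_j)-\underline\kappa D(\tilde y_j\|\hat y_j)$. Since $\theta|\mathcal L^j|\le\underline\kappa$, we obtain

$$R_j(u)\le C_j+\theta\sum_{i\in\mathcal L^j}\eta_i(u-\tilde y_j)-\underline\kappa D(u\|\tilde y_j)\le C_j+\sum_{i\in\mathcal L^j}\phi_{ij}(u).$$

Thus the leg that receives the rest of $R_j$ gets at most $C_j+\phi_{ij}$. So $\tilde z$ is at most $\sum_jC_j$ plus the values of the single leg problems with revenues $\phi_{ij}$ and unrestricted rates.

We can write $\phi_{ij}(u)=\theta u(1+\log(\tilde y_je^{\eta_i}/u))-\theta\tilde y_j(1+\eta_i)$. With $\tilde\mu=A\tilde y$, Lemma 1 and (4) show that the value for leg $i$ is

$$\theta\big[\log e_{c_i}(\tilde\mu_ie^{\eta_i})-\tilde\mu_i(1+\eta_i)\big]=-\theta\,h_{c_i}(\tilde\mu_i).$$

Adding these values to $\sum_jC_j$ and using $\hat\pi\cdot A\hat y=\hat\pi\cdot c$ gives $z_D-\Gamma(\underline\kappa,\theta)$. □

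Proposition 3 needs two lemmas. By a log-concave sequence we always mean one without internal zeros.

**Lemma 2** *Let $p(s)=\sum_kp_ks^k$ be a polynomial with nonnegative coefficients such that $(k!\,p_k)$ is log-concave, and let $0<\mu\le c$. Then*

$$\sum_{k\le c}p_k\ \ge\ e^{-h_c(\mu)}\,\inf_{s>0}\frac{p(s)}{s^\mu}.$$

**Proof** We may assume that the infimum $Q$ is positive. Then $\mu$ lies between the endpoints of the support $I$ of $(p_k)$. There is a law $\alpha$ on $I$ with mean $\mu$ and $\sum_k\alpha_k\log(p_k/\alpha_k)=\log Q$. Indeed, take $\alpha_k\propto p_ks^k$ with $s$ matching the mean, or a point mass if $\mu$ is an endpoint.

Let $\omega$ be the Poisson$(\mu)$ law and write $\mathrm{KL}(\cdot)=\mathrm{KL}(\cdot\|\omega)$. The sequence $f_k=\log(p_k/\omega_k)$ is concave on $I$, and $\log Q=\alpha\cdot f-\mathrm{KL}(\alpha)$. Let $\beta$ attain $h_c(\mu)$.

The vector $\alpha-\beta$ lies in the subspace of vectors with zero total mass and zero first moment. Every vector in a subspace is a sum of vectors of minimal support in that subspace whose nonzero entries agree with it in sign (Rockafellar 1969). Here the vectors of minimal support have three nonzero entries with alternating signs. Therefore $\alpha-\beta=\sigma-\sigma'$, where $\sigma$ and $\sigma'$ are sums of three-point vectors with sign pattern $(+,-,+)$. The pieces of $\sigma$ agree in sign with $\alpha-\beta$, and the pieces of $\sigma'$ agree in sign with $\beta-\alpha$.

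Put $\xi=\alpha-\sigma=\beta-\sigma'$ and $\xi'=\alpha+\beta-\xi$. Both lie between $\alpha$ and $\beta$ in every coordinate, so both are probability laws. Convexity in each coordinate gives

$$\mathrm{KL}(\xi)\le\mathrm{KL}(\xi)+\mathrm{KL}(\xi')\le\mathrm{KL}(\alpha)+\mathrm{KL}(\beta).$$

The two outer points of each piece of $\sigma$ carry positive $\alpha$-mass, so $\sigma$ is supported in $I$. Likewise, $\sigma'$ is supported in $\{0,\dots,c\}$. Hence $\xi$ is supported in both sets. Concavity of $f$ gives $\sigma\cdot f\le0$. By Jensen's inequality,

$$\log\sum_{k\le c}p_k\ \ge\ \xi\cdot f-\mathrm{KL}(\xi)\ \ge\ \alpha\cdot f-\mathrm{KL}(\alpha)-\mathrm{KL}(\beta)=\log Q-h_c(\mu).\qquad\square$$

For the next lemma, the normalization of a polynomial $f=\sum_\alpha f_\alpha\zeta^\alpha$ is $\mathsf N(f)=\sum_\alpha f_\alpha\zeta^\alpha/\alpha!$. We use three facts about Lorentzian polynomials from Brändén and Huh (2020). See also Section 4 of Brändén, Leake and Pak (2023).

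- For $b_k\ge0$, the polynomial $\mathsf N(\sum_kb_ks^kt^{M-k})$ is Lorentzian if and only if $(b_k)$ is log-concave.
- If $\mathsf N(f)$ and $\mathsf N(g)$ are Lorentzian, then so is $\mathsf N(fg)$.
- Partial derivatives, and substitutions of linear forms with nonnegative coefficients, preserve the Lorentzian property.

Number the legs of a tree network so that legs $1,\dots,i$ form a connected subtree for every $i$. Fix an integer $C\ge1$. Let $Z^i(\nu)$ be the sum of $\prod_j\nu_j^{n_j}/n_j!$ over all $n\in\{0,\dots,C\}^{\mathcal J}$ with $A_ln\le c_l$ for $l\le i$.

**Lemma 3** *Fix $\nu>0$ and a leg $i$. Let $q_k$ be the sum of the terms of $Z^{i-1}(\nu)$ that have $A_in=k$. Then $(k!\,q_k)$ is log-concave.*

**Proof** Itineraries that use none of the legs $1,\dots,i$ contribute a constant factor, so we discard them. Let $T$ be the subtree formed by legs $1,\dots,i-1$. Reversing all arcs if necessary, we may assume that leg $i$ leaves $T$ at a node $v_0$. When $i=1$, we take $T=\{v_0\}$.

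Each itinerary $j$ meets $T$ in a directed path from a node $o(j)$ to a node $d(j)$. If $a_{ij}=1$, then $d(j)=v_0$ and the path may be trivial. Introduce a variable $\zeta_v$ for each node of $T$ and a variable $\zeta_j$ for each $j$ with $a_{ij}=1$. With $G_b(s)=1+s+\dots+s^b$, define

$$\Phi=\prod_{j:\,a_{ij}=0}e_C\Big(\nu_j\frac{\zeta_{d(j)}}{\zeta_{o(j)}}\Big)\ \prod_{j:\,a_{ij}=1}G_C\Big(\frac{\zeta_j}{\zeta_{o(j)}}\Big)\ \prod_{l<i}G_{c_l}\Big(\frac{\zeta_{\mathrm{tail}(l)}}{\zeta_{\mathrm{head}(l)}}\Big).$$

A term of the expansion chooses a power $n_j\le C$ for each itinerary and a power $b_l\le c_l$ for each leg $l<i$. The exponents of all node variables other than $\zeta_{v_0}$ vanish exactly when

$$\sum_jn_j\big(\mathbf e_{d(j)}-\mathbf e_{o(j)}\big)=\sum_{l<i}b_l\big(\mathbf e_{\mathrm{head}(l)}-\mathbf e_{\mathrm{tail}(l)}\big),$$

where $\mathbf e_v$ is a unit vector. The left side equals $\sum_{l<i}(A_ln)(\mathbf e_{\mathrm{head}(l)}-\mathbf e_{\mathrm{tail}(l)})$, and the arc vectors of a tree are linearly independent. So the condition says that $b_l=A_ln$ for all $l<i$. In that case, $\zeta_{v_0}$ has exponent $-A_in$.

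Multiply $\Phi$ by the $M$-th power of every variable, with $M$ large. The result is a product of a monomial and bivariate forms with log-concave coefficients, so its normalization is Lorentzian. Differentiate this normalization $M$ times in each variable except $\zeta_{v_0}$. Then substitute $\zeta_{v_0}=t$, $\zeta_j=\nu_js$, and $\zeta_v=0$ for the other nodes. We obtain the Lorentzian polynomial

$$\sum_kq_k\,s^k\frac{t^{M-k}}{(M-k)!}=\mathsf N\Big(\sum_kk!\,q_k\,s^kt^{M-k}\Big),$$

and the first fact completes the proof. □

**Proof of Proposition 3** Take $C>\max_jy_j$ and let $\mu=Ay$. Write $\nu^y=\prod_j\nu_j^{y_j}$ and $\Psi_i=\inf_{\nu>0}Z^i(\nu)/\nu^y$.

Fix $\nu$ and $i$, and let $p_k=q_k/\nu^y$ with $q_k$ as in Lemma 3. Replacing each $\nu_j$ by $\nu_js^{a_{ij}}$ shows that $p(s)/s^{\mu_i}\ge\Psi_{i-1}$ for all $s>0$. By Lemmas 2 and 3,

$$\frac{Z^i(\nu)}{\nu^y}=\sum_{k\le c_i}p_k\ge e^{-h_{c_i}(\mu_i)}\,\Psi_{i-1}.$$

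Thus $\Psi_i\ge e^{-h_{c_i}(\mu_i)}\Psi_{i-1}$. By (4), $\log\Psi_0=\sum_j[y_j-y_j\log y_j-h_C(y_j)]$. Since $Z_c(w)\ge w^y\Psi_{|\mathcal L|}$, we obtain

$$\log Z_c(w)\ge F_w(y)-\sum_ih_{c_i}(\mu_i)-\sum_jh_C(y_j).$$

Using a binomial law in the definition of $h_C$ gives $h_C(y_j)\le y_j^2/C$. Letting $C\to\infty$ proves (7).

For the second claim, set $w_j=\hat y_j\exp(\hat\pi\cdot a_j/\bar\kappa)$ and

$$\tilde R_j(u)=R_j(\hat y_j)+(\hat\pi\cdot a_j)(u-\hat y_j)-\bar\kappa D(u\|\hat y_j).$$

Up to an additive constant, $\tilde R_j(u)$ equals $\bar\kappa u(1+\log(w_j/u))$. By (3), $R_j-\tilde R_j$ is convex, and it vanishes together with its derivative at $\hat y_j$. Hence $R_j\ge\tilde R_j$ on $[0,\bar u_j]$. Also $\tilde R_j'(\bar u_j)\le R_j'(\bar u_j)=0$, which means that $w_j\le\bar u_j$.

The policy of Lemma 1 for these $w_j$ is therefore feasible, and it earns at least as much under $R$ as under $\tilde R$. Since $\sum_j\tilde R_j(\hat y_j)=z_D$, we have on every network

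$$z_D-z^*\le\bar\kappa\big[F_w(\hat y)-\log Z_c(w)\big],\qquad\bar\kappa\big[F_w(\hat y)-F_w(y)\big]=\bar\kappa\sum_jD(y_j\|\hat y_j)+\hat\pi\cdot(c-Ay).\tag{9}$$

Applying (7) at the minimizer of $\Gamma(\bar\kappa,\bar\kappa)$ finishes the proof. □

**Proof of Proposition 4** The three terms in (5) are nonnegative and $\kappa\ge1$. Comparing them one by one, and then using Proposition 2, gives on every network

$$\Gamma(\bar\kappa,\bar\kappa)\le L\kappa\,\Gamma(\underline\kappa,\underline\kappa/L)\le L\kappa\,(z_D-\tilde z).\tag{10}$$

The first inequality now follows from Proposition 3. For the second, evaluate (5) at $y=\hat y$. The proof of Proposition 3 did not use $\underline\kappa$. Itineraries with $\hat y_j=0$ can be deleted beforehand, together with any legs left unused, because this leaves $z_D$ unchanged and cannot increase $z^*$. □

The remaining negative results use the fact that a separable bound sees only the marginal law of each leg.

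**Lemma 4** *Let $0<\delta<1$ and $b_i\in[0,1]$. Suppose that for each $t\in[0,1-\delta]$ there are random vectors $X$ and $U\in\mathcal U(X)$, with law measurable in $t$, such that for every leg $i$,*

$$X_i\sim\mathrm{Binomial}(c_i,1-b_it),\qquad\mathbb E\Big\{\sum_ja_{ij}U_j\,\Big|\,X_i\Big\}=\frac{b_iX_i}{1-b_it}.$$

*Then $z_S\ge\int_0^{1-\delta}\mathbb E\{\sum_jR_j(U_j)\}\,dt$.*

**Proof** Let $W=\sum_iv_i$ define a separable bound. Taking $u=0$ in (1) shows that $W$ is nonincreasing in $t$, so $W\ge0$. The law of $X_i$ is that of a pure death process started at $c_i$ with individual death rate $b_i/(1-b_it)$. Therefore, for almost every $t$,

$$\frac d{dt}\mathbb E\{W(t,X)\}=\mathbb E\Big\{\partial_tW(t,X)-\sum_i\sum_ja_{ij}U_j\big[v_i(t,X_i)-v_i(t,X_i-1)\big]\Big\}\le-\mathbb E\Big\{\sum_jR_j(U_j)\Big\}.$$

Integrating over $[0,1-\delta]$ gives the result. □

**Proof of Proposition 5** The legs are $1,\dots,L$, and itinerary $j\in\{0,\dots,L-1\}$ uses legs $j+1,\dots,L$. Let $m$ be large and let $k=\lfloor m/\log m\rfloor$, so that $Lk\le m/2$. Set $\hat y_0=m$ and $\kappa_0=1$, and set $\hat y_j=k$ and $\kappa_j=\kappa$ for $j\ge1$. Let $c=A\hat y$ and $\bar u_j=\hat y_j\exp(P|\mathcal L^j|/\kappa_j)$. Then $\hat y$ solves (2) with all dual prices equal to $P$. We let $P\to\infty$ first and $m\to\infty$ afterwards.

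*The gap.* A policy with rates $u_j$ and total sales $N$ falls short of $z_D$ by

$$\mathbb E\Big\{\int_0^1\sum_j\kappa_jD(u_j\|\hat y_j)\,dt+P\sum_i(c_i-A_iN)\Big\}.$$

Since $A$ is nonsingular, $\sum_i(c_i-A_iN)\ge\frac1L\sum_j\mathbf 1(N_j\ne\hat y_j)$.

For bounded $\varphi$, the function $g(t,n)=-\log\mathbb E\{e^{-\varphi(n+\mathrm{Poisson}((1-t)\hat y_j))}\}$ satisfies

$$\partial_tg(t,n)+\min_{u\ge0}\big\{D(u\|\hat y_j)+u\,[g(t,n+1)-g(t,n)]\big\}=0 .$$

So every policy has $\mathbb E\{\int_0^1D(u_j\|\hat y_j)\,dt+\varphi(N_j)\}\ge g(0,0)$. With $\varphi(n)=P\,\mathbf 1(n\ne\hat y_j)/(L\kappa_j)$, the value $g(0,0)$ tends to $H(\hat y_j)$ as $P\to\infty$. Hence

$$\liminf_{P\to\infty}\,(z_D-z^*)\ge H(m)+(L-1)\kappa H(k).\tag{11}$$

*Separable bounds.* We apply Lemma 4 with $b_i=1$ and $\delta=P^{-2}$. Write $s=1-t$. Let $K_j\sim\mathrm{Binomial}(\hat y_j,s)$ be independent, and let $X=AK$. Put $I=\mathbf 1(K_0\ge ms/2)$ and $\Delta_j=I\,(K_j-ks)$ for $j\ge1$. Define

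$$U_0=\frac1s\Big(K_0+\sum_{j\ge1}\Delta_j\Big),\qquad U_j=\frac{K_j-\Delta_j}s\quad(j\ge1).$$

These rates are nonnegative because $Lk\le m/2$. They are at most $2mP^2$, which is below $\bar u_j$ for large $P$. If $I=1$, then $K_0\ge1$ and every leg has capacity. If $I=0$, then $U=K/s$. So $U\in\mathcal U(X)$.

Moreover, $s\sum_ja_{ij}U_j=X_i+\sum_{j\ge i}\Delta_j$, and the last sum has mean zero given $K_0,\dots,K_{i-1}$. Thus Lemma 4 applies. Since $\mathbb E\{U_j\}=\hat y_j$ and $\delta z_D\to0$, it gives

$$\limsup_{P\to\infty}\,(z_D-z_S)\le\sum_j\kappa_j\int_0^1\mathbb E\{D(U_j\|\hat y_j)\}\,ds .$$

To estimate the right side, note that $\mathbb E\{D(K_j/s\|\hat y_j)\}=\hat y_j\,\mathbb E\{\log(K_j'/(\hat y_js))\}$, where $K_j'\sim1+\mathrm{Binomial}(\hat y_j-1,s)$. When $s$ is uniform on $[0,1]$, $K_0'$ is uniform on $\{1,\dots,m\}$. So the expression for $j=0$ integrates to exactly $H(m)$.

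Expanding around $K_0/s$ as in (8), and using $\mathbb E\{\Delta_j\mid K_0\}=0$, we get

$$\mathbb E\{D(U_0\|m)\}\le\mathbb E\{D(K_0/s\|m)\}+Lk\,\mathbb E\{I/K_0\}.$$

Here $I/K_0\le\min\{1,2/(ms)\}$, so the last term integrates to at most $2Lk(1+\log m)/m=O(1)$.

For $j\ge1$, we have $U_j=k$ unless $I=0$. This event is independent of $K_j$ and has probability at most $e^{-ms/8}$ by the Chernoff bound. Jensen's inequality then gives

$$\mathbb E\{D(U_j\|k)\}\le e^{-ms/8}\,k\log\Big(1+\frac1{ks}\Big)\le e^{-ms/8}\sqrt{k/s},$$

whose integral is $O(\sqrt{k/m})$.

Therefore $\limsup_{P\to\infty}(z_D-z_S)\le H(m)+O(1)$, with a constant that depends only on $L$ and $\kappa$. Since $H(m)\to\infty$ and $H(k)/H(m)\to1$, comparing with (11) proves the result. □

**Proof of Proposition 6** *(a)* Let $w$ be as in (9), and let $g=\Gamma(\bar\kappa,\bar\kappa)/\bar\kappa$ with minimizer $y>0$. Write $\mu=Ay$, $\hat\mu=A\hat y$ and $J=|\mathcal J|$. By (9) and (10), it suffices to show that $F_w(\hat y)-\log Z_c(w)\le O(L+J\log 2J)\,g$.

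Let $g_i=-\log\mathbb P\{\mathrm{Poisson}(\hat\mu_i)\le c_i\}$, and let $\beta$ attain $h_{c_i}(\mu_i)$. The log-sum inequality gives

$$g_i\le\mathrm{KL}(\beta\,\|\,\mathrm{Poisson}(\hat\mu_i))=h_{c_i}(\mu_i)+D(\mu_i\|\hat\mu_i)\le h_{c_i}(\mu_i)+\sum_ja_{ij}D(y_j\|\hat y_j).$$

Hence $g_i\le g$ and $\sum_ig_i\le Lg$.

If $\hat\pi=0$, then $w=\hat y$, and $F_w(\hat y)-\log Z_c(w)=-\log\mathbb P\{AN\le c\}$ for independent Poisson variables $N_j$ with means $\hat y_j$. Decreasing events of independent variables are positively correlated (Harris 1960). So this quantity is at most $\sum_ig_i\le Lg$.

Suppose now that $\hat\pi\ne0$. Some leg has $\hat\mu_i=c_i$, so $g\ge g_i$ exceeds a positive absolute constant. A nonnegative integer variable with mean $a$ has entropy at most $1+\log(1+a)$, and a Poisson$(\mu)$ law has no atom larger than $\mu^{-1/2}$. For every leg, these facts give

$$g\ge h_{c_i}(\mu_i)\ge\tfrac12\log\mu_i-1-\log(1+c_i-\mu_i).$$

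With $\Lambda=e^{1+g}$, this says that $\sqrt{\mu_i}\le\Lambda(1+c_i-\mu_i)$.

A polytope with a totally unimodular matrix and integer right side has integer vertices (Hoffman and Kruskal 1956). So there is a random integer vector $Y$ with mean $y$, $\lfloor y\rfloor\le Y\le\lceil y\rceil$ and $AY\le\lceil\mu\rceil$. Let $d_j=\lfloor\sqrt{y_j}/(2J\Lambda)\rfloor$. Form $N$ by adding to each $Y_j$ an independent uniform integer in $[-d_j,d_j]$.

We have $N\ge0$ because $d_j\le\lfloor y_j\rfloor$. The integer $\sum_ja_{ij}d_j$ is at most $(1+c_i-\mu_i)/2$, and hence at most $c_i-\lceil\mu_i\rceil$. So $AN\le c$.

The entropy of $N$ is at least $\sum_j\log(2d_j+1)$. Writing $\omega_j$ for the Poisson$(y_j)$ law, Jensen's inequality gives

$$\log Z_c(w)\ge F_w(y)+\sum_j\big[\log(2d_j+1)+\mathbb E\{\log\omega_j(N_j)\}\big].$$

Now $-\log\omega_j(n)=D(n\|y_j)+H(n)$, with $H(0)=0$, and this is at most $(n-y_j)^2/y_j+1+\frac12\log(1+n)$. Since $\mathrm{Var}(N_j)\le2y_j$, its expectation is at most $3+\frac12\log(1+y_j)$. Also $2d_j+1\ge\sqrt{1+y_j}/(3J\Lambda)$. Together with $F_w(\hat y)-F_w(y)\le g$, these estimates yield

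$$F_w(\hat y)-\log Z_c(w)\le g+J\,(4+\log3J+g)=O(J\log2J)\,g .$$

*(b)* Choose a square submatrix $A'$, with rows $\mathcal L'$ and columns $\mathcal J'$, such that $|\det A'|\ge2$. Its inverse has a column that is not integral. Add a large integer to every entry of that column and pad it with zeros outside $\mathcal J'$. This gives a nonintegral vector $y^\circ$, positive on $\mathcal J'$, such that $\mu=Ay^\circ$ is a positive integer on $\mathcal L'$. Let $c_i=\mu_i$ on $\mathcal L'$ and $c_i=\lfloor\mu_i\rfloor+1$ elsewhere.

Let $f_j=\sum_{i\in\mathcal L'}a_{ij}\ge1$ for $j\in\mathcal J'$, and $f_j=-1$ otherwise. Then $y^\circ$ is the unique maximizer of $f\cdot y$ over $\{y\ge0:Ay\le c\}$, and $f\cdot y^\circ=\sum_{i\in\mathcal L'}c_i$ is an integer. Every feasible integer vector $n$ therefore has $f\cdot n\le f\cdot y^\circ-1$.

Take exponential demand with $\kappa_j=1$ and $\bar u_j=e^{Mf_j}$, and let $M\to\infty$. By (2) and Lemma 1,

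$$z_D=Mf\cdot y^\circ+O(1),\qquad z^*\le M(f\cdot y^\circ-1)+O(1).$$

We apply Lemma 4 with $b_i=\mu_i/c_i$, $\delta=1/M$, independent $X_i$, and

$$U_j=y_j^\circ\prod_{i\in\mathcal L^j}\frac{X_i}{\mathbb E\{X_i\}}.$$

Independence gives the required conditional means, and $U_j$ vanishes when one of its legs is empty. We have $\mathbb E\{U_j\}=y_j^\circ$ and $U_j\le y_j^\circ(1-t)^{-L}$, which is at most $\bar u_j$ for large $M$. Thus, for $j\in\mathcal J'$,

$$\mathbb E\{R_j(U_j)\}\ge y_j^\circ\big[1+Mf_j-\log y_j^\circ+L\log(1-t)\big].$$

Integrating gives $z_S\ge Mf\cdot y^\circ-O(1)$. So $z_D-z_S$ stays bounded, while $z_D-z^*\ge M-O(1)$. □
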